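# Polynomial-Time Robust Fitting of Generalized Additive Models on Arbitrary Designs: Two Covariates versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article determines how well a generalized additive model can be fitted in polynomial time when an adversary replaces a fraction $\varepsilon$ of the observations, covariates included. The design is arbitrary on a finite grid, the response family is known, and the linear predictor is bounded at the clean design points. The fit must be additive, and its error is measured by a truncated absolute loss. Given polynomially many observations, the smallest attainable error is of order $\varepsilon$ for one covariate. For two covariates we give an algorithm with error of order $\sqrt{\varepsilon\log(1/\varepsilon)}$, whose sampling error is within a logarithmic factor of the usual nonparametric rate. This order in $\varepsilon$ is optimal if the Unique Games Conjecture holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For three or more covariates and every $\varepsilon>0$, no polynomial-time estimator has smaller worst-case error than a guess that ignores the data, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The effect of bounding the predictor away from the design is also determined, up to a logarithmic factor.

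Key Words: Breakdown; Computational complexity; Leverage point; Maximum bias; Pseudo data; Semidefinite programming.

## 1 Introduction

A generalized additive model (GAM) explains a response, which may be binary or a count, through a sum of functions of single covariates. Its main attraction is that additional covariates cost little: the rate of convergence is that of a univariate problem (Stone, 1985), and the fit is easy to compute. We ask whether this remains true when some observations are arbitrary.

Many robust fitting methods are available. Wong, Yao and Lee (2014) combine bounded scores with the pseudo data of Oh *et al.* (2007), and so reduce robust GAM fitting to repeated least-squares smoothing. Other proposals include Alimadad and Salibian-Barrera (2011) and Boente *et al.* (2017). These methods are aimed at outlying responses. Wong *et al.* also meet leverage points in their two-covariate example. They down-weight them according to the covariates, but leave this step out of their theory.

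Efficient regression methods with guarantees against corrupted covariates rely on moment conditions on the design (e.g., Klivans *et al.*, 2018; Awasthi *et al.*, 2022). Nonparametric bases on a general design do not satisfy such conditions uniformly. Chen *et al.* (2021) allow any design, but their covariates are clean and their outliers are randomly located. Diakonikolas *et al.* (2026) also assume clean covariates. For two-way tables, Terbeck and Davies (1998) study which patterns of outliers can be identified.

We allow both the design and the outliers to be arbitrary. The answer then depends sharply on the number $m$ of covariates. Suppose the linear predictor is bounded by a constant at the clean design points and by $B$ everywhere. With polynomially many observations, the smallest worst-case error of an additive fit computed in polynomial time has the following order.

| | $B\le 1/\varepsilon$ | $B=\infty$ | lower bound assumes |
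|---|---|---|---|
| $m=1$ | $\varepsilon$ | $\varepsilon$ | nothing |
| $m=2$ | $\sqrt{\varepsilon\log(1+\varepsilon B^2)}$ | $\sqrt{\varepsilon\log(1/\varepsilon)}$ | Unique Games Conjecture, $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
| $m\ge3$ | $\varepsilon B$, up to a factor $\log(2B)$ | that of a data-free guess | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |

Without a limit on computation every entry would be $\varepsilon$. Thus leverage points can be handled on every two-covariate design. With three covariates, no efficiently computable weights, scores or starting values can do the same.

The closest earlier results concern systems of linear equations. For exact two-variable equations with bounded integer right-hand sides, the order $\sqrt{\varepsilon\log(1/\varepsilon)}$ can be obtained from the algorithm of Charikar *et al.* (2006), after reduction modulo a suitable integer. Our data are noisy, may be binary, and need not contain replicates. Hardness for two-variable and three-variable equations is due to Khot *et al.* (2007) and Håstad (2001) over finite groups, and to Guruswami and Raghavendra (2009) and O'Donnell *et al.* (2015) over the integers and the reals. Those theorems count exactly satisfied equations, and over the integers they let the right-hand sides grow as $\varepsilon$ decreases. Khot and Moshkovitz (2013) treat approximate homogeneous equations, with a tolerance that shrinks with $\varepsilon$. A GAM requires bounded right-hand sides and a fixed tolerance, and our reductions adapt the earlier ones to this setting.

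Section 2 sets up the problem and Section 3 describes the estimator. Its error bound appears in Section 4, and the computational limits in Section 5. Section 6 discusses what remains open. Proofs are collected in two appendices.

## 2 Background

### 2.1 Notation and Definitions

Each of the $m$ covariates takes one of $N\ge2$ values, which may be factor levels or the points of a fine grid. A function is *additive* if it has the form $f(x)=\sum_{j=1}^m f_j(x_j)$. The design points $x_1,\ldots,x_n$ are fixed and arbitrary. The clean responses are independent, with $y_i\sim P_{f(x_i)}$ for a known family $\{P_\theta\}$ and an unknown additive $f$. Fix an integer $T\ge1$.

($\mathcal A$.1) There are a statistic $\phi$ with values in $[0,1]$ and a constant $c_0>0$ such that $M(\theta)=E_\theta\phi(y)$ is continuous and $M(\theta')-M(\theta)\ge c_0(\theta'-\theta)$ for $-T\le\theta\le\theta'\le T$.

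($\mathcal A$.2) $|f(x_i)|\le T$ for $i=1,\ldots,n$.

In an exponential family, the derivative of $E\phi(y)$ with respect to the natural parameter is $\mathrm{cov}\{\phi(y),y\}$. Hence ($\mathcal A$.1) holds for the normal, binomial, Poisson and gamma models with their usual links, with any bounded strictly monotone $\phi$ of the appropriate direction. Assumption ($\mathcal A$.2) keeps the clean means away from the boundary. It restricts neither the individual components nor the values of $f$ off the design.

We observe pairs $(x_i',y_i')$ that equal $(x_i,y_i)$ outside a set $O$ of indices, where $E|O|\le\varepsilon n$ and $0\le\varepsilon\le1/2$. Both $O$ and the replacements may depend on the entire clean sample. The loss of a fit $g$ is
$$L(g)=\frac1n\sum_{i=1}^n\ell\{g(x_i)-f(x_i)\},\qquad \ell(t)=\min(|t|,1).$$
Note that $\ell$ satisfies the triangle inequality.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $T$ and $c_0$. We assume that $\phi$ and $M$ can be evaluated, and $P_\theta$ sampled, in polynomial time. Real numbers are carried, and convex programs solved, to inverse polynomial accuracy. The resulting errors can be made $O(1/n)$ and are suppressed.

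### 2.2 Hidden Leverage

Let $m=2$ and read the levels modulo $N$. Put equally many observations in each of the $2N$ cells $(k,k)$ and $(k+1,k)$. Draw the responses from $P_1$ in cells of the first kind and from $P_{-1}$ in cells of the second kind.

After any one cell is deleted, an additive function matches all the remaining values $\pm1$. So this is a contaminated sample with $\varepsilon=1/(2N)$, and any cell could be the corrupted one. On the other hand, every additive $g$ satisfies $\sum_kg(k,k)=\sum_kg(k+1,k)$. A fit that treats all cells of the same kind alike is therefore constant on these cells, and its loss is at least $1/2-\varepsilon$.

All cells have the same leverage here, so leverage weights do not help. A good estimator must break the symmetry and abandon part of the ring.

## 3 Methodology

### 3.1 Pseudo Data from a Convex Relaxation

Let $m=2$. Index the two sets of levels disjointly, and write $x_i=(u_i,v_i)$ and $x_i'=(u_i',v_i')$. With $\omega=1/(2T)$, define $\mathbf a\in\mathbb C^{2N}$ by
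$$a_u=e^{\mathrm i\omega f_1(u)},\qquad a_v=e^{-\mathrm i\omega f_2(v)}.$$
The matrix $\mathbf Z^0=\mathbf a\mathbf a^*$ has entries $Z^0_{uv}=e^{\mathrm i\omega f(u,v)}$. These remain bounded however large $f$ is at a leverage point. As in angular synchronization (Singer, 2011; Cucuringu, 2016), we relax $\mathbf Z^0$ to a complex correlation matrix.

We need a convex loss on the unit disk that is Fisher consistent for the given family. Define $\Psi$ by
$$\Psi'(\sin\omega\theta)=M(\theta)-c_0\tan\omega\theta,\qquad|\theta|\le T,$$
and continue $\Psi'$ as a constant on each side. The derivative of $\tan\omega\theta$ is less than one on this range, so $\Psi$ is convex by ($\mathcal A$.1). Set
$$\rho(y,w)=\Psi(\mathrm{Im}\,w)-\phi(y)\,\mathrm{Im}\,w-c_0\,\mathrm{Re}\,w .$$
The gradient of $w\mapsto E_\theta\rho(y,w)$ at $e^{\mathrm i\omega\theta}$ equals $-c_0e^{\mathrm i\omega\theta}/\cos\omega\theta$. By convexity, for $|w|\le1$ and $|\theta|\le T$,
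$$E_\theta\rho(y,w)-E_\theta\rho(y,e^{\mathrm i\omega\theta})\ge c_0\{1-\mathrm{Re}(e^{-\mathrm i\omega\theta}w)\}.\tag{1}$$
Since $c_0\le1/2$, the function $\rho(y,\cdot)$ is 2-Lipschitz. It therefore varies by at most 4 on the disk.

Let $\mathbf S=\mathrm{diag}(\mathbf S_1,\mathbf S_2)$ be a positive definite penalty matrix and let $R>0$. Define $\hat{\mathbf Z}$ as a Hermitian solution of the convex program
$$\text{minimize }\sum_{i=1}^n\rho(y_i',Z_{u_i'v_i'})\quad\text{subject to}\quad\mathbf Z\succeq0,\quad \mathrm{diag}(\mathbf Z)=\mathbf 1,\quad \mathrm{tr}(\mathbf{SZ})\le2R^2.\tag{2}$$
The pseudo data are
$$\tilde y_i=\arg\max_{|\theta|\le T}\ \mathrm{Re}\big(e^{-\mathrm i\omega\theta}\hat Z_{u_i'v_i'}\big).\tag{3}$$
They will be shown to be close to the true predictor values. They are not additive, because $\hat{\mathbf Z}$ need not have rank one.

### 3.2 An Algorithm for Robust Additive Fitting

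To restore additivity we estimate phases at the frequencies $1,1/2,\ldots,2^{-J}$ and merge them into a single number. The merging is done by the following random map.

Let $\mathbf z=(z^0,\ldots,z^J)$ be unit vectors in $\mathbb C^{2N}$, and let $\boldsymbol\gamma=(\gamma_0,\ldots,\gamma_J)$ be independent standard complex normal vectors. Put $\zeta_j=\gamma_j^*z^j$ and $\theta_j=\arg\zeta_j$. Let $D_j\in(-\pi,\pi]$ equal $\theta_{j-1}-2\theta_j$ modulo $2\pi$. Define
$$A(\mathbf z,\boldsymbol\gamma)=2^J\theta_J+\sum_{j=1}^J2^{j-1}D_j\pmod{2\pi2^J},$$
$$p_{\mathbf z}(\boldsymbol\gamma)=\prod_{j=0}^J2\big(1-e^{-|\zeta_j|^2}\big)\prod_{j=1}^J(1+\cos D_j).$$
The weight $p_{\mathbf z}$ vanishes wherever $A$ is discontinuous. Draw one sequence of independent pairs $(\boldsymbol\gamma^k,U_k)$, common to all $\mathbf z$, with $U_k$ uniform on $[0,2^{2J+1}]$ and independent of $\boldsymbol\gamma^k$. Set
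$$A(\mathbf z)=A(\mathbf z,\boldsymbol\gamma^k)\quad\text{for the first $k$ with }U_k<p_{\mathbf z}(\boldsymbol\gamma^k).\tag{4}$$
Shared rejection sampling with a squared-cosine weight is the device of Kindler *et al.* (2008). It makes $J$ frequencies cost a factor $\sqrt J$ instead of $J$.

The estimator $\hat f$ is computed as follows.

1. Obtain pseudo data $\tilde y_i\in[-T,T]$ from (2) and (3).
2. Find an additive $g_0$ that minimizes $\sum_i|\tilde y_i-g(x_i')|$, and put $r_i=\tilde y_i-g_0(x_i')$.
3. For $j=0,\ldots,\lceil\log_2n\rceil$, find unit vectors $z_u^j,z_v^j\in\mathbb C^{2N}$ that minimize $\sum_i\|z^j_{u_i'}-e^{\mathrm ir_i/2^j}z^j_{v_i'}\|^2$.
4. For each $J\le\lceil\log_2n\rceil$, apply (4) to $\mathbf z_u=(z_u^0,\ldots,z_u^J)$ and to $\mathbf z_v$ at all levels. Add one uniform random rotation of the circle to all the results, and represent them by numbers $\tilde A_u,\tilde A_v\in[0,2\pi2^J)$. Put $h_J(u,v)=\tilde A_u-\tilde A_v$.
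5. Among $g_0$ and the functions $g_0+h_J$, return the one with the smallest value of
$$\Lambda(g)=\frac1n\sum_{i=1}^n\ell\{\tilde y_i-g(x_i')\}.$$

Step 2 is a linear program, and Step 3 consists of semidefinite programs in the Gram matrices. Rule (4) uses $O(n^2)$ draws on average, and stopping it after polynomially many draws has a negligible effect. The algorithm thus runs in polynomial time. It does not use the value of $\varepsilon$.

## 4 Error Bounds for Two Covariates

Smoothness enters through the penalty matrix.

($\mathcal A$.3) The diagonal entries of $\mathbf S^{-1}$ are at most one, and $\mathbf a^*\mathbf S\mathbf a\le R^2$.

Let $\mathbf K_1$ be the $n\times n$ matrix with entries $(\mathbf S_1^{-1})_{u_iu_k}$, and define $\mathbf K_2$ likewise. Then $\mathbf H_j(\lambda)=\mathbf K_j(\mathbf K_j+\lambda\mathbf I)^{-1}$ is the usual penalized least-squares smoothing matrix for the $j$th covariate. Write $\mathrm{df}(\lambda)=\mathrm{tr}\,\mathbf H_1(\lambda)+\mathrm{tr}\,\mathbf H_2(\lambda)$.

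**Theorem 1** *Let $m=2$ and assume ($\mathcal A$.1)–($\mathcal A$.3). For any $\lambda>0$ put*
$$\eta=\varepsilon+\frac{\lambda R^2+\{\mathrm{df}(\lambda)+R^2\}\log(2N)}{n}.$$
*If $\eta\le1$, then for every design and every contamination*
$$E\,L(\hat f)\le C\sqrt{\eta\log(e/\eta)}.$$

Two special cases illustrate the bound.

*Factors.* With $\mathbf S=\mathbf I$ and $R^2=2N$, assumption ($\mathcal A$.3) always holds, and $\lambda=1$ gives $\eta\le\varepsilon+6N\log(2N)/n$. This covers Rasch models and two-way log-linear models on incomplete tables. Nothing is assumed about the connectivity of the table, and most cells may be empty.

*Smooth components.* Suppose the covariates lie on a grid of $N\le n^2$ points in $[0,1]$, and the components belong to the Sobolev space of integer order $s\ge1$. Scale its reproducing kernel to be at most one on the diagonal, and let $\mathbf S_j^{-1}$ be the kernel matrix of the grid. Then ($\mathcal A$.3) holds if $R^2$ bounds the sum of the squared Sobolev norms of $e^{\mathrm i\omega f_1}$ and $e^{\mathrm i\omega f_2}$.

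By Taylor expansion at $k$ equispaced knots, the kernel is the sum of a kernel of rank at most $sk$ and a kernel with diagonal $O(k^{1-2s})$. Hence $\mathrm{df}(\lambda)=O(k+nk^{1-2s}/\lambda)$ on every design. The choice $\lambda=k=\lceil n^{1/(2s+1)}\rceil$ yields
$$E\,L(\hat f)\le C\sqrt{\varepsilon\log(1/\varepsilon)}+C'\,n^{-s/(2s+1)}\log n .$$
Only $C'$ depends on $s$ and $R$. The second term is the rate of Stone (1985), apart from the logarithm.

## 5 Multiple Covariates and Computational Limits

Fix the family, $m$, $\varepsilon>0$ and $B\in[T,\infty]$. Consider randomized algorithms that run in time polynomial in $n$ and $N$ and return an additive function $g$. Call $b$ *attainable* if, for some such algorithm and some polynomial $p$, we have $E\,L(g)\le b$ whenever $n\ge p(N)$. This must hold for all $N$, all designs, all contaminations, and all additive $f$ that satisfy ($\mathcal A$.2) and $\max_x|f(x)|\le B$. The *polynomial-time maximum bias* $b_m(\varepsilon,B)$ is the infimum of the attainable values.

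One benchmark is the estimator that ignores the data and returns a constant drawn uniformly from $\{-T,\ldots,T\}$. Since $\sum_{s\in\mathbb Z}\{1-\ell(t-s)\}=1$ for every $t$, its risk is always $2T/(2T+1)$.

The assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$ says that NP-hard problems have no randomized polynomial-time algorithms. The Unique Games Conjecture of Khot (2002) is stated in Appendix B.

**Theorem 2** *Assume ($\mathcal A$.1). Let $0<\varepsilon\le1/2$, $T\le B\le\infty$ and $\tilde B=\min(B,1/\varepsilon)$.*

*(a) We have $\varepsilon/2\le b_1(\varepsilon,B)\le C\varepsilon$. If running time is unrestricted, these bounds hold for every $m$.*

*(b) We have*
$$b_2(\varepsilon,B)\le C\sqrt{\varepsilon\log(1+\varepsilon\tilde B^2)}.$$
*If the Unique Games Conjecture holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the reverse inequality holds with $c$ in place of $C$.*

*(c) Let $m\ge3$. Then $b_m(\varepsilon,B)\le C\min(1,\varepsilon B)$. If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then*
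$$b_m(\varepsilon,B)\ge c\min\Big\{1,\frac{\varepsilon B}{\log(2B)}\Big\}\ \text{ for }B<\infty,\qquad\text{and}\qquad b_m(\varepsilon,\infty)=\frac{2T}{2T+1}.$$

The last equality holds however small $\varepsilon$ is. In this sense every efficient additive estimator with three covariates has breakdown point zero.

The hard instances are not short of data, since $p$ may be any polynomial. For the same reason they can be made fairly smooth. Place the levels on an equispaced grid and interpolate. For any fixed $s$ and $\beta>0$, the first $s$ derivatives of the components are then $O(n^\beta)$, once $n$ is a large enough power of $N$.

## 6 Concluding Remarks

Robustness separates two-covariate GAMs from those with more covariates. With two covariates, passing to phases bounds the influence of every observation and leaves a convex problem, whose solution can be rounded to an additive fit. With three, a guarantee for an efficient method must use further assumptions, such as conditions on the design or a bound on extrapolation.

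The results have several limits. The lower bounds concern additive fits, which are needed if components are to be reported. They do not apply to unrestricted prediction, for which cell averages suffice once $n\ge N^m/\varepsilon^2$. The constants depend on $T$ and $c_0$, so nearly separated binary data are not covered. A factor $\log(2B)$ remains between the bounds in Theorem 2(c) for finite $B$. Finally, the radius $R$ for smooth components is taken as given, and the numerical performance of the algorithm has not been studied.

## A Auxiliary Lemmas and Proofs of the Upper Bounds

Write
$$\Delta=\frac1n\sum_i\ell^2\{\tilde y_i-f(x_i')\},\qquad\bar r=\frac1n\sum_i|r_i|.$$
Comparing $g_0$ with the zero function gives $\bar r\le T$. By the triangle inequality, every $g$ satisfies
$$L(g)\le\Lambda(g)+\Lambda(f)+|O|/n.\tag{5}$$

**Lemma A1.** *(Accuracy of the pseudo data). Under the assumptions of Theorem 1, the pseudo data (3) satisfy $E\Delta\le C\eta$.*

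*Proof of Lemma A1.* Let $\mathbf e_u$ denote the coordinate vectors, and put $\mathbf b_i=a_{u_i}\mathbf e_{u_i}-a_{v_i}\mathbf e_{v_i}$. Because $\hat{\mathbf Z}$ has unit diagonal,
$$q_i:=2-2\,\mathrm{Re}\big(e^{-\mathrm i\omega f(x_i)}\hat Z_{u_iv_i}\big)=\mathbf b_i^*\hat{\mathbf Z}\mathbf b_i,\qquad\hat Z_{u_iv_i}-Z^0_{u_iv_i}=a_{u_i}\mathbf b_i^*\hat{\mathbf Z}\mathbf e_{v_i}.$$
The matrix $\mathbf Z^0$ is feasible in (2), and $\rho(y,\cdot)$ varies by at most 4. Returning to the clean sample therefore gives
$$\sum_i\big\{\rho(y_i,\hat Z_{u_iv_i})-\rho(y_i,Z^0_{u_iv_i})\big\}\le8|O|.$$
The variables $\xi_i=\phi(y_i)-M\{f(x_i)\}$ are independent, centered and bounded by one. By (1),
$$\frac{c_0}2\sum_iq_i\le8|O|+|\mathrm{tr}(\mathbf W\hat{\mathbf Z})|,\qquad\mathbf W=\sum_i\xi_ia_{u_i}\mathbf e_{v_i}\mathbf b_i^*.\tag{6}$$

Define the nonrandom quantities
$$\mathbf P=\lambda\mathbf S+\sum_i\mathbf b_i\mathbf b_i^*,\qquad l_i=\mathbf b_i^*\mathbf P^{-1}\mathbf b_i,\qquad\mathbf Q=\mathbf S+\sum_il_i\mathbf e_{v_i}\mathbf e_{v_i}^*.$$
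The matrix $\mathbf G=(\mathbf b_i^*\mathbf S^{-1}\mathbf b_k)_{i,k}$ is a sum $\mathbf G_1+\mathbf G_2$, where $\mathbf G_j$ is unitarily similar to $\mathbf K_j$. Hence
$$\sum_il_i=\mathrm{tr}\{\mathbf G(\mathbf G+\lambda\mathbf I)^{-1}\}\le\sum_{j=1}^2\mathrm{tr}\{\mathbf G_j(\mathbf G_j+\lambda\mathbf I)^{-1}\}=\mathrm{df}(\lambda).$$
Put $\mathbf W_0=\mathbf Q^{-1/2}\mathbf W\mathbf P^{-1/2}$. The Cauchy–Schwarz inequality for traces gives
$$|\mathrm{tr}(\mathbf W\hat{\mathbf Z})|^2\le\|\mathbf W_0\|^2\,\mathrm{tr}(\mathbf P\hat{\mathbf Z})\,\mathrm{tr}(\mathbf Q\hat{\mathbf Z})\le\|\mathbf W_0\|^2\Big(\sum_iq_i+2\lambda R^2\Big)\{2R^2+\mathrm{df}(\lambda)\}.\tag{7}$$

Now $\mathbf W_0=\sum_i\xi_i\mathbf X_i$ with $\mathbf X_i=a_{u_i}\mathbf Q^{-1/2}\mathbf e_{v_i}\mathbf b_i^*\mathbf P^{-1/2}$. The definition of $\mathbf Q$ gives $\sum_i\mathbf X_i\mathbf X_i^*\preceq\mathbf I$. Since $(\mathbf Q^{-1})_{vv}\le(\mathbf S^{-1})_{vv}\le1$, we also have $\sum_i\mathbf X_i^*\mathbf X_i\preceq\mathbf I$.

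For $2N\times2N$ matrices satisfying these two bounds and independent random signs $\sigma_i$, Tropp (2012, Theorem 1.5) shows that $\Pr(\|\sum_i\sigma_i\mathbf X_i\|\ge t)\le4Ne^{-t^2/2}$. Symmetrizing and conditioning on the $\xi_i$, we obtain $E\|\mathbf W_0\|^2\le C\log(2N)$. From (6) and (7),
$$\sum_iq_i\le C\big[|O|+\lambda R^2+\|\mathbf W_0\|^2\{R^2+\mathrm{df}(\lambda)\}\big],$$
and so $E\sum_iq_i\le Cn\eta$.

Finally, write $\hat Z_{uv}=z_v^*z_u$ with unit vectors. For $i\notin O$, the value $\tilde y_i$ minimizes $\|z_{u_i}-e^{\mathrm i\omega\theta}z_{v_i}\|$ over $|\theta|\le T$, and this norm equals $\sqrt{q_i}$ at $\theta=f(x_i)$. Thus $|e^{\mathrm i\omega\tilde y_i}-e^{\mathrm i\omega f(x_i)}|\le2\sqrt{q_i}$, which gives $|\tilde y_i-f(x_i)|\le2\pi T\sqrt{q_i}$. The indices in $O$ add at most $|O|/n$ to $\Delta$. ∎

**Lemma A2.** *(Stability of the rounding). Fix tuples $\mathbf z,\mathbf z'$ of unit vectors and a real number $r$. Let $e$ be the representative of $A(\mathbf z)-A(\mathbf z')-r$ modulo $2\pi2^J$ that is closest to zero. Then*
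$$E\,\ell(e)\le10\Big(\sum_{j=0}^J\|z^j-e^{\mathrm ir/2^j}z'^j\|^2\Big)^{1/2}.$$

*Proof of Lemma A2.* Multiplying each $z'^j$ by $e^{\mathrm ir/2^j}$ leaves all the $|\zeta_j|$ and $D_j$ unchanged. It therefore preserves $p_{\mathbf z'}$ and adds $r$ to $A(\mathbf z')$. So we may take $r=0$.

For fixed $\mathbf z$, the $|\zeta_j|^2$ are standard exponential, the $\theta_j$ are uniform, and all are independent. The map $(\theta_0,\ldots,\theta_J)\mapsto(D_1,\ldots,D_J,\theta_J)$ is an automorphism of the torus. Hence the $D_j$ are also independent and uniform, and $Ep_{\mathbf z}=1$.

Join $z^j$ to $z'^j$ by a shortest great-circle arc $z^j(t)$, $0\le t\le1$, of constant speed $\delta_j\le(\pi/2)\|z^j-z'^j\|$. Put $\delta^2=\sum_j\delta_j^2$ and $p_t=p_{\mathbf z(t)}$. If $\zeta_j(t)$ vanishes for some $t$, then $\zeta_j(0)=0$, or $\delta_j>0$ and $\dot\zeta_j(0)/\zeta_j(0)$ is real. These events have probability zero, so $p_t$ is almost surely smooth in $t$.

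Let $p_-$ and $p_+$ be the minimum and maximum of $p_t$ over $t$. Consider the first $k$ with $U_k<p_+(\boldsymbol\gamma^k)$. The law of this pair is the product of the normal law and Lebesgue measure, restricted to $\{U<p_+\}$ and divided by $Ep_+\ge1$.

If also $U_k<p_-(\boldsymbol\gamma^k)$, then rule (4) selects this $k$ for every $t$, and no $D_j$ reaches $\pi$ along the path. In that case $A$ is differentiable along the path, with derivative
$$2^J\dot\theta_J+\sum_{j=1}^J2^{j-1}(\dot\theta_{j-1}-2\dot\theta_j)=\dot\theta_0 .$$
Writing $E_t$ for expectation under the density $p_t$, we conclude that
$$E\,\ell(e)\le E(p_+-p_-)+E\Big(p_-\int_0^1|\dot\theta_0|\,dt\Big)\le\int_0^1\big(E_t|\dot p_t/p_t|+E_t|\dot\theta_0|\big)\,dt.\tag{8}$$

Fix $t$ and write $\dot z^j=\mathrm i\alpha_jz^j+\nu_j$, where $\alpha_j$ is real, $\nu_j^*z^j=0$ and $\alpha_j^2+\|\nu_j\|^2=\delta_j^2$. Put $\chi_j=\gamma_j^*\nu_j/\zeta_j$. The numerators are circular normal variables independent of all the $\zeta_j$, and $p_t$ depends only on the $\zeta_j$. It follows that under $E_t$ the pairs $(|\zeta_j|,\chi_j)$ are independent of one another and of the $D_j$. Also, $\chi_j$ is circularly symmetric given $|\zeta_j|$.

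Since $2(1-e^{-x})\le2x$, we have $E_t|\chi_j|^2\le2\|\nu_j\|^2$. As $\dot\theta_j=\alpha_j+\mathrm{Im}\,\chi_j$, this gives $E_t\dot\theta_j^2\le\delta_j^2$. Differentiation yields
$$\frac{\dot p_t}{p_t}=\sum_{j=0}^J\frac{2|\zeta_j|^2}{e^{|\zeta_j|^2}-1}\,\mathrm{Re}\,\chi_j-\sum_{j=1}^J\tan(D_j/2)\,(\dot\theta_{j-1}-2\dot\theta_j).$$
The first sum has independent centered terms, and its second moment is at most $4\delta^2$. Under $E_t$, the variables $\tan(D_j/2)$ are independent, centered, of variance one, and independent of the $\dot\theta_j$. So the second sum has second moment at most $10\delta^2$. The right side of (8) is thus at most $(3+\sqrt{10})\delta$, and $(3+\sqrt{10})\pi/2<10$. ∎

**Lemma A3.** *(Error of the additive fit). Let $m=2$. Conditionally on any pseudo data,*
$$E\,\Lambda(g_0+h_J)\le40\sqrt{(J+1)\Delta}+2^{-J}\bar r .$$

*Proof of Lemma A3.* Write $f-g_0=k_1(u)+k_2(v)$. In Step 3 we may take $z_u^j=e^{\mathrm ik_1(u)/2^j}$ and $z_v^j=e^{-\mathrm ik_2(v)/2^j}$, multiplied by a common unit vector. Each of the minima is therefore at most $4n\Delta$.

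Let $e_i$ be the error in Lemma A2 for $\mathbf z_{u_i'}$, $\mathbf z_{v_i'}$ and $r_i$. By the Cauchy–Schwarz inequality, $n^{-1}\sum_iE\,\ell(e_i)\le20\sqrt{(J+1)\Delta}$. After the random rotation, $h_J(x_i')=r_i+e_i$ except with probability at most $|r_i+e_i|/(2\pi2^J)$. Hence
$$E\,\ell\{h_J(x_i')-r_i\}\le2E\,\ell(e_i)+2^{-J}|r_i|,$$
and averaging over $i$ proves the lemma. ∎

**Proof of Theorem 1.** Assumption ($\mathcal A$.3) implies $R\ge1$, so $\eta\ge1/n$ and $J=\lceil\log_2\eta^{-1/2}\rceil$ is available in Step 4. Lemmas A1 and A3, Jensen's inequality and $\bar r\le T$ give $E\Lambda(\hat f)\le C\sqrt{\eta\log(e/\eta)}$. Moreover $\Lambda(f)\le\sqrt\Delta$. The result follows from (5). ∎

**Proof of the upper bounds in Theorem 2.** Let $n\ge N^m/\varepsilon^2$. Replace Step 1 by the following rule. Average $\phi(y_k')$ over the observations with $x_k'=x_i'$, clip the average to $[M(-T),M(T)]$, and apply $M^{-1}$ to obtain $\tilde y_i$. By ($\mathcal A$.1),
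$$c_0\sum_{i\notin O}|\tilde y_i-f(x_i)|\le\sum_x\Big|\sum_{i:\,x_i=x}\xi_i\Big|+2|O|.$$
The right side has expectation at most $\sqrt{nN^m}+2\varepsilon n\le3\varepsilon n$. Thus $E\Delta\le E\Lambda(f)\le C\varepsilon$.

If time is unrestricted, minimize $\Lambda$ over additive functions; by (5) the risk is at most $C\varepsilon$. If $m=1$, the pseudo data are already additive, so $\Lambda(g_0)=0$ and the same bound holds.

For general $m$, comparing $g_0$ with both $f$ and zero gives $E\Lambda(g_0)\le E\bar r\le C\varepsilon\tilde B$. This proves the upper bound in (c). It also proves the one in (b) when $\varepsilon\tilde B^2\le1$. When $\varepsilon\tilde B^2>1$, apply Lemma A3 with $J=\lceil\log_2(\sqrt\varepsilon\tilde B)\rceil$. ∎

## B Proofs of the Lower Bounds

We begin with a bound that holds for every estimator. Put $\lfloor\varepsilon n\rfloor$ design points at $(2,1,\ldots,1)$ and the rest at $(1,\ldots,1)$. Let $f$ be either zero or the indicator that the first covariate equals 2, and let the adversary overwrite the first group. The two cases produce the same data, and $\ell(t)+\ell(t-1)\ge1$. Letting $n\to\infty$ gives
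$$b_m(\varepsilon,B)\ge\varepsilon/2,\tag{9}$$
which completes Theorem 2(a).

A *system* is a finitely supported distribution of equations $g(x)=s$, with $s\in\{-T,\ldots,T\}$. The *cost* of an additive $g$ is $E\,\ell\{g(x)-s\}$.

**Lemma B1.** *(From equations to data). Let $\varepsilon'<\varepsilon$. Suppose it is NP-hard to distinguish systems in which (i) some additive $f$ with $\max|f|\le B$ satisfies all but a weight $\varepsilon'$ of the equations exactly, from systems in which (ii) every additive $g$ has cost at least $\sigma$. If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then*
$$b_m(\varepsilon,B)\ge\max(\sigma-\varepsilon',\ \sigma/3).$$

*Proof of Lemma B1.* Let $b$ be attainable. For a polynomially large $n$, list $n$ equations whose empirical distribution is within $o(1)$ of the system. For each listed equation $g(x)=s$, create an observation at $x$ with a response drawn from $P_s$.

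In case (i) this is a contaminated sample. Indeed, we may regard each violated equation as the replacement of a clean observation located at some satisfied equation, and then ($\mathcal A$.2) holds. The fitted function has expected cost at most $b+\varepsilon'+o(1)$.

If $b+\varepsilon'<\sigma$, Markov's inequality shows that the cost falls below $\sigma$ by a fixed margin with probability bounded away from zero. This never happens in case (ii), so repetition would distinguish the two cases. Hence $b\ge\sigma-\varepsilon'$. Since $2b\ge\varepsilon$ by (9), we also get $3b\ge\sigma$. ∎

A *game* is a bipartite multigraph in which each edge $e=(u,v)$ carries a map $\pi_e$ from the labels of $v$ to the labels of $u$. A labeling satisfies $e$ if $\pi_e$ maps the label of $v$ to the label of $u$. The *value* is the largest fraction of edges that a labeling can satisfy. We use the following three statements.

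*Label cover* (Arora *et al.*, 1998; Raz, 1998). For every $\kappa>0$ there are finite label sets for which it is NP-hard to distinguish value 1 from value at most $\kappa$.

*Unique Games Conjecture* (Khot, 2002). For every $\kappa>0$ there is a finite label set for which, with all $\pi_e$ bijections, it is NP-hard to distinguish value at least $1-\kappa$ from value at most $\kappa$.

*Majority is Stablest* (Mossel *et al.*, 2010, Theorem 4.4). Give $\mathbb Z_Q^d$ the uniform measure. Let $\mathcal N$ be the operator that resamples each coordinate independently with probability $\varepsilon_1\in(0,1)$. Let $\mathrm{Inf}_r^{\le k}(h)$ be the sum of $|\hat h(\alpha)|^2$ over the Fourier indices $\alpha$ that have $\alpha_r\ne0$ and at most $k$ nonzero coordinates. Put $\Gamma(q)=\Pr(X>a,Y>a)$, where $X,Y$ are standard normal with correlation $1-\varepsilon_1$ and $\Pr(X>a)=q$. For every $Q$, $\varepsilon_1$ and $\beta>0$ there are $k$ and $\tau>0$, not depending on $d$, such that every $h:\mathbb Z_Q^d\to[0,1]$ with $\max_r\mathrm{Inf}^{\le k}_r(h)\le\tau$ satisfies
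$$\langle h,\mathcal Nh\rangle\le\Gamma(Eh)+\beta.$$

We also need the following estimate, valid for $q\le1/2$:
$$q-\Gamma(q)\ge c\,q\min\Big\{1,\sqrt{\varepsilon_1\log(1/q)}\Big\}.\tag{10}$$
To see it, write $Y=(1-\varepsilon_1)X+\varsigma X'$, where $X'$ is an independent standard normal variable and $\varsigma\ge\sqrt{\varepsilon_1}$. Since $a\ge0$, the events $a<X\le a+\sqrt{\varepsilon_1}$ and $X'\le-1$ together force $Y\le a$. The normal hazard rate on $[a,\infty)$ is at least $\max(a,1/2)\ge c\sqrt{\log(1/q)}$, and (10) follows.

**Proof of the lower bound in Theorem 2(b).** By (9) we may assume $\tilde B\ge2$. Put
$$Q=\lfloor\tilde B\rfloor,\qquad\varepsilon_1=\varepsilon/4,\qquad w=\varepsilon_1Q\le1/4,\qquad t=\max\big\{4,\lceil(\varepsilon\tilde B^2)^{1/4}\rceil\big\}.$$
Take a unique game with $d$ labels and a small parameter $\kappa<\varepsilon/4$. The levels of each covariate are the pairs $(v,x)$ with $x\in\mathbb Z_Q^d$. Write the two components as $F_v(x)$ and $-F'_v(x)$.

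Choose $u$ as the left end of a random edge, and then choose two independent edges $(u,v)$ and $(u,v')$, with maps $\pi$ and $\pi'$. Let $x$ be uniform, and obtain $x'$ by resampling each coordinate of $x$ with probability $\varepsilon_1$. The system consists of
$$F_v(x'\circ\pi)-F'_{v'}(x\circ\pi')=0\qquad\text{with probability }1-w,\tag{11}$$
$$F_v\{(x+\mathbf 1)\circ\pi\}-F'_{v'}(x\circ\pi')=1\qquad\text{with probability }w.\tag{12}$$

Suppose first that the value is at least $1-\kappa$. Let $F_v(x)=F_v'(x)\in\{0,\ldots,Q-1\}$ be the coordinate of $x$ at the label of $v$. The resulting additive function is bounded by $B$. It violates a weight of at most $2\kappa+\varepsilon_1+w/Q<\varepsilon$.

Now suppose that the value is at most $\kappa$, and let $F,F'$ be arbitrary. If $s$ is an integer and $U$ is uniform on $[0,1)$, then
$$\Pr\big(\lfloor F+U\rfloor-\lfloor F'+U\rfloor\ne s\big)=\ell(F-F'-s).$$
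Fix a suitable $U$ and reduce the rounded tables modulo $t$. The cost is then at least the weight of the equations violated modulo $t$. So it suffices to bound that weight for tables $F,F'$ with values in $\mathbb Z_t$.

For $j\in\mathbb Z_t$, let $h_{v,j}$ be the average of the indicators of $\{F_v=j\}$ and $\{F_v'=j\}$. Let $h_{u,j}(x)$ be the average of $h_{v,j}(x\circ\pi)$ over the edges at $u$. Take $k$ and $\tau$ from Majority is Stablest, for a small $\beta$ specified below. Call $u$ *regular* if $\mathrm{Inf}_r^{\le k}(h_{u,j})\le\tau$ for all $r$ and $j$.

If $u$ is not regular, label it by an offending coordinate $r$. Influences are convex and at most one. So for at least a fraction $\tau/2$ of the edges at $u$, the coordinate $\pi^{-1}(r)$ has influence at least $\tau/2$ on some $h_{v,j}$. Each $v$ has at most $2tk/\tau$ such coordinates; label it by one of them at random. If half of the $u$'s were not regular, the value would be at least $\tau^2/(8tk)$. We take $\kappa$ smaller than this, so $u$ is regular with probability at least $1/2$.

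Fix a regular $u$. Let $\delta_1$ and $\delta_2$ be the conditional failure probabilities of (11) and (12). The total failure probability given $u$ is
$$\delta=(1-w)\delta_1+w\delta_2\ge w(\delta_1+\delta_2).$$
Suppose that $\delta\le w/(2t)$. In total variation, the law of $F$ is within $\delta_1$ of the law of $F'$, and within $\delta_2$ of the law of $F'+1$. Therefore the distribution $q_j=Eh_{u,j}$ is within $1/(2t)$ of its unit shift. Averaging over all shifts shows that it is within $1/4$ of the uniform distribution. Consequently the atoms with $q_j\le2/t$ carry at least half of the mass.

Since $\mathcal N$ is positive semidefinite, $\langle g,\mathcal Ng'\rangle\le\langle h,\mathcal Nh\rangle$ whenever $h=(g+g')/2$. This gives $1-\delta_1\le\sum_j\langle h_{u,j},\mathcal Nh_{u,j}\rangle$. By Majority is Stablest and (10),
$$\delta_1\ge\sum_j\{q_j-\Gamma(q_j)\}-t\beta\ge c\min\big(1,\sqrt{\varepsilon\log t}\big),$$
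provided that $\beta$ is small enough in terms of $\varepsilon$ and $t$.

Thus every regular $u$ has $\delta\ge c\min(w/t,\sqrt{\varepsilon\log t},1)$. Put $\Xi=\varepsilon\tilde B^2\le1/\varepsilon$. Then $w\ge\sqrt{\varepsilon\Xi}/8$, and by the choice of $t$ each of the three terms is at least $c\sqrt{\varepsilon\log(1+\Xi)}$. Lemma B1 completes the proof. ∎

**Proof of the lower bounds in Theorem 2(c).** It is enough to treat $m=3$, because further covariates can be held constant. Fix $\delta\in(0,1/4)$, and choose $t\ge1$ with $e^{-2t\delta/T}\le\delta^2/2$.

Let $Y$ be compound Poisson, with jump rate $2t/(\pi k^2)$ at each odd integer $k$. The Fourier series of $|\theta|$ shows that
$$Ee^{\mathrm i\theta Y}=e^{-t|\theta|},\qquad|\theta|\le\pi.\tag{13}$$
Summing over the jumps gives $E\min(|Y|,Q)\le Ct\log Q$ for $Q\ge2$. We use this Cauchy-type law because its averages do not concentrate. With a light-tailed law, a table could nearly satisfy the equations below by averaging many coordinates.

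Take a label cover instance with a small parameter $\kappa$, and choose a random edge $(u,v)$ with map $\pi$. Independently choose:

- a uniform vector $x$ over $\mathbb Z_Q$, indexed by the labels of $v$;
- a vector $y$ of independent copies of $Y$ modulo $Q$, indexed by the labels of $u$;
- a uniform $s\in\{-T,\ldots,T\}$.

Obtain $x'$ from $x+y\circ\pi+s\mathbf 1$ by resampling each coordinate uniformly with probability $1/Q$. The three covariates are $(v,x')$, $(v,x)$ and $(u,y)$, and the equation is
$$V:=F'_v(x')-F_v(x)-G_u(y)=s.\tag{14}$$

Suppose the value is one. Let $F_v$ and $F_v'$ return the labeled coordinate in $\{0,\ldots,Q-1\}$, and let $G_u$ return the labeled coordinate in $(-Q/2,Q/2]$. This additive function is bounded by $2Q$. Equation (14) fails only through resampling or wrap-around, and so with probability at most
$$\varepsilon_Q=Ct(\log Q)/Q.$$

Now suppose the value is at most $\kappa$, and let the tables be arbitrary. We claim that, if $\kappa$ is small enough in terms of $Q$ and $\delta$, then for every real $\psi$
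$$\big|E\big\{e^{\mathrm i\psi V}\big(e^{-\mathrm i\psi s}-Ee^{-\mathrm i\psi s}\big)\big\}\big|\le2\delta.\tag{15}$$

Fix $\psi$. Index characters by vectors $\alpha$ whose coordinates are multiples of $2\pi/Q$, and represent all angles in $(-\pi,\pi]$. Let $\|\alpha\|_0$ be the size of the support of $\alpha$, and let $\bar\alpha$ be the sum of its coordinates. Let $\pi(\alpha)$ be obtained by summing the coordinates over the fibers of $\pi$. Denote the Fourier coefficients of $e^{\mathrm i\psi F_v}$ and $e^{\mathrm i\psi F_v'}$ by $A_v(\alpha)$ and $A_v'(\alpha)$. Put
$$c_u(\theta)=E\,e^{-\mathrm i\psi G_u(y)+\mathrm i\langle\theta,y\rangle},\qquad K(a)=E\,e^{\mathrm ias}\big(e^{-\mathrm i\psi s}-Ee^{-\mathrm i\psi s}\big).$$
The expectation in (15) is the average over edges of
$$\sum_\alpha A_v'(\alpha)\overline{A_v(\alpha)}\,(1-1/Q)^{\|\alpha\|_0}\,c_u\{\pi(\alpha)\}\,K(\bar\alpha).\tag{16}$$
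Here $|c_u|\le1$. The Cauchy–Schwarz inequality gives $\sum_\alpha|A_v'(\alpha)A_v(\alpha)|\le1$ and $|K(a)|\le\min(1,T|a|)$.

Put $d=Q\log(1/\delta)$. Call $\alpha$ *active* if $\|\alpha\|_0\le d$, $|\bar\alpha|>\delta/T$ and $|c_u\{\pi(\alpha)\}|>\delta$. The other indices contribute at most $\delta$ to (16). If $\alpha$ is active, then $\pi(\alpha)$ belongs to
$$\Theta_u=\{\theta:\ \|\theta\|_0\le d,\ \ \|\theta\|_1>\delta/T,\ \ |c_u(\theta)|>\delta\},$$
a set that depends on $u$ alone.

Choose a maximal family $\theta^1,\ldots,\theta^k\in\Theta_u$ with disjoint supports. By (13), any two of the characters $e^{\mathrm i\langle\theta^j,y\rangle}$ have inner product at most $e^{-2t\delta/T}\le\delta^2/2$. Multiply them by phases that align the $c_u(\theta^j)$, and apply the Cauchy–Schwarz inequality to their sum. This gives
$$k^2\delta^2\le k+k^2\delta^2/2,$$
so $k\le2/\delta^2$. The union $\mathcal L_u$ of their supports therefore has at most $2d/\delta^2$ elements. By maximality, it meets the support of every member of $\Theta_u$.

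Label $u$ by a uniform element of $\mathcal L_u$. Label $v$ by drawing $\alpha$ with probability $|A_v'(\alpha)|^2$ and taking a uniform element of its support. Where a set is empty, use any label. If the drawn $\alpha$ is active for an edge, that edge is satisfied with probability at least $\delta^2/(2d^2)$. Hence the average over edges of $\sum_{\alpha\text{ active}}|A_v'(\alpha)|^2$ is at most $2d^2\kappa/\delta^2$. For $\kappa\le\delta^4/(2d^2)$, the active indices thus contribute at most $\delta$ to (16) on average. This proves (15).

The triangular function $1-\ell$ is a characteristic function, that is, an average of the functions $z\mapsto e^{\mathrm i\psi z}$. Let $s'$ be an independent copy of $s$. Averaging (15) over $\psi$ gives
$$E\{1-\ell(V-s)\}\le E\{1-\ell(V-s')\}+2\delta\le\frac1{2T+1}+2\delta.$$
So every additive function has cost at least $2T/(2T+1)-2\delta$.

If $B=\infty$, apply Lemma B1 with $\varepsilon'=\varepsilon_Q$, let $Q\to\infty$, and then let $\delta\to0$. This gives $b_m(\varepsilon,\infty)\ge2T/(2T+1)$, and the data-free guess shows that equality holds.

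If $B<\infty$, we may assume $B\ge4$ by (9). Take $\delta=1/12$ and $Q=\lfloor B/2\rfloor$, so that the cost above is at least $1/2$. Give the system (14) total weight $w=\min\{1,\varepsilon/(2\varepsilon_Q)\}$, and put the remaining weight on one equation $g(x)=0$ at new levels, where the true components are set to zero. Lemma B1 applies with $\varepsilon'=\varepsilon/2$ and $\sigma=w/2$. It yields
$$b_m(\varepsilon,B)\ge w/6\ge c\min\{1,\varepsilon B/\log(2B)\}.\qquad∎$$
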